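# Short Periodic Sensor Schedules for Batch State Estimation: Complexity, Algorithms, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a periodic sensor schedule must be in order to be near-optimal for batch state estimation. For a linear time-invariant system of order $n$, with $r$ active sensors per step, we prove that some schedule of period $L$ attains a fraction $1-70\sqrt{n/(rL)}$ of the optimal long-run information rate. The bound does not depend on the number of sensors, the noise levels, or the stability and time constants of the system. We also prove that the loss $\sqrt{n/(rL)}$ is of the right order. Hence, in the worst case, $\Theta(n/\epsilon^2)$ measurements per period are necessary and sufficient for relative loss $\epsilon$. As a consequence, we obtain a polynomial time algorithm for the infinite-horizon problem with approximation factor $1-1/e-\epsilon$, and improving on $1-1/e$ is NP-hard. For the mean square error of the Kalman filter, in contrast, no period that depends only on the problem's dimensions gives any finite approximation factor.

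## I. Introduction

A sensor network that monitors a process for a long time can usually activate only a few sensors at once. Its schedule must meet three requirements:

- it must be short enough to store and to compute;
- it must order the measurements well, because of the fast modes of the process;
- it must distribute the measurements well, because of the slow and unstable modes.

Tzoumas, Jadbabaie and Pappas [1] score a schedule by the log-determinant of the error covariance of the whole state trajectory. They prove that this metric is supermodular, and they give a $1/2$-approximation algorithm whose running time is quadratic in the horizon $K$. Their aim is to obtain the accuracy of batch estimation at the cost of the cheaper methods used for Kalman filtering, periodic scheduling among them. This aim leads to the following question.

**Question 1.** *How long must a period be for a periodic schedule to be near-optimal for batch state estimation, and can such a schedule be designed at a cost independent of the horizon?*

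One might expect the answer to depend on the slowest time constant of the system. That constant can be exponential in the length of the system's description. We prove that it plays no role.

**Literature review on periodic schedules.** For the Kalman filtering cost, Zhao et al. [2] and Mo, Garone and Sinopoli [3] prove that periodic schedules approximate the infinite-horizon optimum arbitrarily well. Their periods depend on the particular system. Liu et al. [4] optimize over schedules of a given period, and they list the choice of the period as an open problem. Le Ny, Feron and Dahleh [5] attain a convex relaxation in continuous time by switching arbitrarily fast, which is impossible at a fixed sampling rate. Asghar, Jawaid and Smith [6] characterize when some schedule keeps the error bounded. We know of no earlier bound on the period of near-optimal schedules that holds uniformly over all systems of a given order.

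**Literature review on approximation algorithms.** The supermodularity in [1] and the algorithm of Calinescu et al. [7] give the factor $1-1/e$, in time polynomial in $K$. The quantity $n/\epsilon^2$ is familiar from spectral sparsification [9], which was applied to scheduling in [10]. Those results approximate a single $n\times n$ matrix by a weighted sum. Here there are no weights, and the process noise makes the dimension of the estimated vector grow with $K$.

**Contributions.**

1. We prove that $O(n/\epsilon^2)$ measurements per period suffice for relative loss $\epsilon$, for every system of order $n$ (Theorem 1).
2. We give a polynomial time algorithm for the infinite-horizon problem whose approximation factor is optimal up to $\epsilon$ (Theorem 2).
3. We prove that the order $n/\epsilon^2$ cannot be improved (Theorem 3), and that no such bound exists for Kalman filtering (Proposition 1).

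**Technical contributions.** We combine three constructions, according to how much information a measurement carries on average.

*a) Rounding.* When measurements are weak, we round a convex relaxation periodically. Relaxations and random schedules are classical [11], [12]. The new point is a loss bound that is uniform over all time constants.

*b) Anchoring.* When measurements are strong, we repeat one window of an optimal schedule. We first insert a small set of measurements that bounds the cost of joining the two ends of the window.

*c) Exchange.* Between these regimes, we let the anchored schedule exchange measurements with independent copies of itself. This step yields the sharp order. The last two constructions draw on local search and randomized exchange in experimental design [13], [14].

Section II formulates the problem, Section III states the results, and Section IV lists open questions. All proofs are in the appendices.

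*Notation.* We write $[m]=\{1,\dots,m\}$. The symbol $\preceq$ is the semidefinite order, $\|\cdot\|$ the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural. Sets are identified with their indicator vectors. A matrix that acts on only some of the states is padded with zeros.

## II. Problem Formulation

**System Model.** *The state $x_k\in\mathbb R^n$ evolves as*
$$x_{k+1}=Ax_k+w_k,\qquad k\ge1 .$$

**Measurement Model.** *If sensor $i\in[m]$ is used at time $k$, it returns $C_ix_k+v_{i,k}$. A sensor may have any number of outputs.*

**Assumption 1.** *The vectors $x_1$, $w_k$ and $v_{i,k}$ are mutually uncorrelated, with positive definite covariances $P$, $W$ and $V_i$.*

We assume neither stability nor detectability. Only covariances matter below, so we take all variables to be Gaussian. We set $M_i\equiv C_i^\top V_i^{-1}C_i$.

**Sensor Scheduling Model.** *Fix a budget $r\in[m]$. A schedule $S$ assigns to each time $k$ a set $S_k\subseteq[m]$ with $|S_k|\le r$. It has period $L$ if $S_{k+L}=S_k$ for all $k$.*

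We also view $S$ as a set of pairs $(k,i)$. Let $\Sigma_K(S)$ be the error covariance of the minimum variance linear estimator of $(x_1,\dots,x_K)$ from the measurements up to time $K$. Define
$$I_K(S)\equiv\log\det\Sigma_K(\emptyset)-\log\det\Sigma_K(S),$$
$$R(S)\equiv\liminf_{K\to\infty}\frac{I_K(S)}K,\qquad R^\star\equiv\limsup_{K\to\infty}\frac{\max_S I_K(S)}K .$$

**Problem 1 (Infinite-Horizon Sensor Scheduling for Batch State Estimation).** *Find a schedule $S$ whose information rate $R(S)$ is as close as possible to $R^\star$.*

**Remark 1.** $I_K(S)$ is twice the mutual information between the trajectory and the measurements, and it is non-decreasing in $K$. In this notation, the guarantee of [1] reads $I_K(S)\ge\frac12\max I_K$. Uniform sampling of the continuous-time system of [1] gives our model whenever the state is controllable from the noise.

**Remark 2.** The benchmark $R^\star$ may use a different, aperiodic schedule for each horizon. Our results concern rates. The speed at which $I_K(S)/K$ converges does depend on the system.

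## III. Main Results

Section III-A bounds the period, Section III-B gives the algorithm, and Section III-C proves limits. Throughout,
$$\eta\equiv\frac n{rL}.$$

### A. Complexity of Near-Optimal Schedules

**Theorem 1.** *For every instance of Problem 1 and every $L\ge1$, there is a schedule $S$ of period $L$ such that*
$$R(S)\ \ge\ \Big(1-70\sqrt{\frac{n}{rL}}\Big)R^\star .$$

The proof is in Appendix B. We have not optimized the constant.

**Remark 3.** The bound depends only on the number of measurements per period and per state variable. The case $L=1$ shows that if $r\ge(70/\epsilon)^2n$, one fixed set of sensors is within a factor $1-\epsilon$ of every time-varying schedule.

### B. Algorithm for Infinite-Horizon Sensor Scheduling

A *window* is a schedule on the times $0,\dots,L-1$. Let $J_0(\theta)$ be the matrix of the Hermitian form
$$\sum_{k=0}^{L-1}(x_{k+1}-Ax_k)^*W^{-1}(x_{k+1}-Ax_k),\qquad x_L\equiv e^{\mathrm i\theta}x_0 .$$
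For $\omega\subseteq\{0,\dots,L-1\}\times[m]$, let $M(\omega)$ be block diagonal with blocks $\sum_{i\in\omega_k}M_i$. Define
$$g(\omega)\equiv\log\det W+\frac1{2\pi L}\int_0^{2\pi}\log\det\big(J_0(\theta)+M(\omega)\big)\,d\theta. \tag{1}$$

**Algorithm 1.** *Input:* an instance with rational data, and $\epsilon\in(0,1)$.

1. Remove the unobservable part of the system, and set $L=\lceil(70/\epsilon)^2n/r\rceil$.
2. Approximately maximize $g$ over windows with the algorithm of [7].
3. Add arbitrary sensors until $r$ are used at each time.
4. Insert the set $\pi$ of Lemma 7, which has at most $n$ measurements, by the rule of Lemma 2.
5. Repeat the resulting window periodically.

**Theorem 2.** *The theorem has two parts:*

1. *Algorithm 1 runs in time polynomial in the input length and $1/\epsilon$. Its output satisfies $\mathbb E\,R(S)\ge(1-1/e-\epsilon)R^\star$.*
2. *For every fixed $\epsilon\in(0,1/e)$, the promise problem of distinguishing $R^\star\ge b$ from $R^\star<(1-\epsilon)b$, for a given rational $b>0$, is NP-complete.*

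**Remark 4.** The hardness in Part 2 is the standard consequence of Feige's theorem [8] anticipated in [1]. The new statements are Part 1 and membership in NP. They show that an infinite horizon has the same approximation threshold as a single step.

### C. Limits on Periodic Sensor Scheduling

**Theorem 3.** *There is a constant $c>0$ with the following property. Whenever $n/r\le L\le c(n/r)^2$, there is an instance of order $n$ and budget $r$ in which every schedule $S$ of period at most $L$ satisfies*
$$R(S)\ \le\ \Big(1-c\sqrt{\frac n{rL}}\Big)R^\star .$$
*In this instance $A$ is diagonal and every sensor has two outputs.*

**Corollary 1.** *For all sufficiently small $\epsilon$ and all $n\ge r/\epsilon^2$, the period needed in the worst case for relative loss $\epsilon$ is $\Theta(n/(r\epsilon^2))$.*

The choice of metric is essential for Theorem 1.

**Proposition 1.** *For every $L$ and every $\epsilon>0$, there is an instance with $n=4$, $m=2$ and $r=1$ in which the long-run average mean square error of the Kalman filter is:*

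- *at least $3/4$ for every schedule of period at most $L$;*
- *at most $\epsilon$ for some schedule of period $L+1$.*

## IV. Future Work

Theorem 3 covers periods up to order $(n/r)^2$. The decay of the loss for fixed $n$ and $L\to\infty$ remains to be determined. It would also be useful to know whether nonlinear sensing models admit a period bound that is independent of their mixing time.

## Appendix A. A Cyclic Model for the Batch Error

We use the following fact repeatedly. If $J\succ0$ and $X_e\succeq0$, then $y\mapsto\log\det(J+\sum_ey_eX_e)$ is concave and non-decreasing on $y\ge0$, and its partial derivatives are non-increasing in $y$. In particular, it is submodular.

A schedule is *full* if it uses exactly $r$ sensors at each time. Any schedule can be made full without losing information or periodicity.

**The model.** Fix $\delta>0$ and a multiple $N\ge2L$ of $L$. Let
$$\varphi(x,x')\equiv(x'-Ax)^\top W^{-1}(x'-Ax)+\tfrac\delta2(|x|^2+|x'|^2),$$
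and let $J\succ0$ be the matrix of $\sum_{k\in\mathbb Z_N}\varphi(x_k,x_{k+1})$. For $e=(k,i)$, let $M_e$ be $M_i$ placed in the $k$-th diagonal block. For weights $y\ge0$, define
$$M(y)\equiv\sum_ey_eM_e,\qquad f(y)\equiv\log\det(J+M(y))-\log\det J .$$
The function $f$ is invariant under cyclic shifts. We define three maxima of $f/N$:

- $\bar R$ is the maximum over all schedules on $\mathbb Z_N$;
- $\bar R_L$ is the maximum over schedules of period $L$;
- $F$ is the maximum over constant weights $y_{(k,i)}=z_i$ with $z\in[0,1]^m$ and $\sum_iz_i=r$.

Averaging over shifts and using concavity gives $\bar R_L\le\bar R\le F$.

**Windows.** For weights $y$ on a window, let $H(y)\succ0$ be the matrix of $\sum_{k=0}^{L-1}\varphi(x_k,x_{k+1})$, plus $M(y)$. It acts on $(x_0,\dots,x_L)$. Let $H^\circ(y)$ be its block on the interior states $x_1,\dots,x_{L-1}$, and set $c(y)\equiv\log\det H^\circ(y)$, with $c=0$ if $L=1$. Let $B(y)$ be the $2n\times2n$ Schur complement on $(x_0,x_L)$.

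Let $T=T(y)$ map boundary values to the trajectory that minimizes the form $H(y)$. Then
$$B=T^\top HT,\qquad H^{-1}=(H^\circ)^{-1}+TB^{-1}T^\top,\qquad H\succeq B. \tag{2}$$
Moreover, $B^{-1}$ is the boundary block of $H^{-1}$. The variational description of $B$ shows that it is concave and non-decreasing in $y$, and that $B(y')\preceq T(y)^\top H(y')T(y)$.

The cycle splits into $N/L$ windows $y^j$, and $J+M(y)=\sum_jH(y^j)$. Let $E_j$ select the two boundary states of window $j$ from the list of all boundary states. Eliminating the interior states gives
$$f(y)=\sum_jc(y^j)+\Psi\big((B(y^j))_j\big),\qquad \Psi((B_j)_j)\equiv\log\det\sum_jE_j^\top B_jE_j-\log\det J. \tag{3}$$
The function $\Psi$ is concave and non-decreasing. We write $\Psi(B)$ when all its arguments equal $B$, and $\omega^\infty$ for the periodic repetition of a window $\omega$.

**Lemma 1.** *Let $S$ be a random schedule whose mean $\bar y$ has period $L$, and let $\omega$ be a uniformly chosen window of $S$. Set $\bar B=B(\bar y)$ and $p=\mathbb E\operatorname{tr}(\bar BB(\omega)^{-1})$. Then*
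$$\bar R_L\ge\frac{\mathbb Ef(S)}N-\frac{2n}L\log\Big(1+\frac p{2n}\Big).$$

*Proof.* By (3) and concavity, $\mathbb Ef(S)\le\frac NL\mathbb Ec(\omega)+\Psi(\bar B)$.

We have $E_j(\sum_lE_l^\top B_lE_l)^{-1}E_j^\top\preceq B_j^{-1}$. Hence adding $\Delta\succeq0$ to the argument $B_j$ raises $\Psi$ by at most $\log\det(I+B_j^{-1}\Delta)$. Applying this to each argument in turn gives
$$\Psi(\bar B)\le\Psi(B(\omega)+\bar B)\le\Psi(B(\omega))+\tfrac NL\log\det(I+B(\omega)^{-1}\bar B).$$
Now $\frac NLc(\omega)+\Psi(B(\omega))=f(\omega^\infty)\le N\bar R_L$. By concavity of the logarithm, the last log-determinant has mean at most $2n\log(1+p/2n)$. ∎

**Lemma 2.** *Let $h$ be a non-negative, non-decreasing, submodular and shift-invariant function on subsets of $\mathbb Z_D\times[m]$. Let $S$ and $\rho$ be schedules on $\mathbb Z_D$, with $S$ full. Shift $S$ uniformly at random. Then, at each time $k$, use $\rho_k$ together with $r-|\rho_k|$ uniformly chosen elements of $S_k\setminus\rho_k$. The result is full, contains $\rho$, and has expected value at least $(1-|\rho|/(rD))\,h(S)$.*

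*Proof.* Each element of $S$ is kept with probability at least $1-|\rho|/(rD)$. Order $S$, and assign to each element its marginal gain over its predecessors. By submodularity, any subset of $S$ has value at least $h(\emptyset)$ plus the gains assigned to its elements. Take expectations. ∎

## Appendix B. Proof of Theorem 1

We first analyze the three constructions in the cyclic model. We then combine them, and finally return to the original system.

*Notation.* We set $\zeta\equiv\sqrt\eta$ and $v\equiv\bar R/r$. We assume $\zeta\le1/70$, since otherwise Theorem 1 is trivial.

### A. Rounding

**Lemma 3.** *Let $J\succ0$, $X_e\succeq0$ and $h(y)=\log\det(J+\sum_ey_eX_e)-\log\det J$. Let $\xi_e\in\{0,1\}$ be random variables with means $y_e$ and non-positive pairwise covariances. Suppose that $X_e\preceq\ell\,(J+\sum_{e'}y_{e'}X_{e'})$ whenever $0<y_e<1$. Then $\mathbb Eh(\xi)\ge(1-\ell)h(y)$.*

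*Proof.* By congruence, assume $J=I$. For $s\in(0,1]$, let
$$Y=I+s\sum_e y_eX_e,\qquad \hat Y=I+s\sum_e\xi_eX_e,\qquad Z=Y^{-1/2}\hat YY^{-1/2}=I+E .$$
Since $Z^{-1}=I-E+E^2Z^{-1}$ and $\mathbb EE=0$,
$$\mathbb E\operatorname{tr}\hat Y^{-1}-\operatorname{tr}Y^{-1}=\mathbb E\operatorname{tr}(Y^{-1}E^2Z^{-1})\le\mathbb E\|E\|_F^2 .$$
The inequality holds because $Y^{-1}\preceq Z$ and $E^2Z^{-1}\succeq0$. The two hypotheses give
$$\mathbb E\|E\|_F^2\le\sum_ey_e(1-y_e)\operatorname{tr}\big[(sY^{-1}X_e)^2\big]\le\ell\sum_ey_e\operatorname{tr}(sY^{-1}X_e)=\ell\operatorname{tr}(I-Y^{-1}).$$
Thus $\mathbb E\operatorname{tr}(I-\hat Y^{-1})\ge(1-\ell)\operatorname{tr}(I-Y^{-1})$. Integrate this using $h(y)=\int_0^1\operatorname{tr}(I-Y^{-1})\,ds/s$ and the same identity for $\xi$. ∎

**Lemma 4.** *For every $u\in[0,F/r]$, we have $\bar R_L/r\ge u(1-3\zeta-u)$.*

*Proof.* Multiplying all $M_i$ by a common factor in $[0,1]$ does not increase $\bar R_L$, and it moves $F$ continuously to $0$. So it suffices to treat $u=F/r$.

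Set $\alpha=\sqrt{2\eta}$. Let $z^*$ maximize $f$ over constant weights in $[0,1]^m$ with sum $(1-\alpha)r$. Let $\tau_i=\operatorname{tr}((J+M(z^*))^{-1}M_{(k,i)})$, which does not depend on $k$. Concavity gives $f(z^*)\ge(1-\alpha)NF$ and $\sum_jz_j^*\tau_j\le F$. By optimality, $\tau_i\le\tau_j$ whenever $z_i^*<1$ and $z_j^*>0$. Therefore,
$$\tau_i\le\frac{u}{1-\alpha}\qquad\text{if }z^*_i<1 .$$

Next, let $z$ maximize $\log\det B(z)$ subject to $z^*\le z\le1$ and $\sum_iz_i=r$. By (2), the partial derivatives at $z$ are
$$\beta_i=\sum_{k=0}^{L-1}\operatorname{tr}(TB^{-1}T^\top M_{(k,i)})\ge0,$$
and $\sum_jz_j\beta_j\le\operatorname{tr}(B^{-1}T^\top HT)=2n$. If $z_i<1$, optimality gives
$$\alpha r\beta_i\le\sum_j(z_j-z_j^*)\beta_j\le2n .$$

The matrix $H^\circ(z)$ is a principal block of $J+M(z)\succeq J+M(z^*)$. Hence $\operatorname{tr}(H^\circ(z)^{-1}M_{(k,i)})\le\tau_i$. By (2), for each $i$ with $z_i<1$ there is therefore a time $k$ with
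$$\operatorname{tr}(H(z)^{-1}M_{(k,i)})\le\ell\equiv\frac u{1-\alpha}+\frac{2\eta}\alpha .$$
Then $M_{(k,i)}\preceq\ell H(z)$. Summing over the windows gives
$$X_{(k,i)}\equiv\sum_jM_{(k+jL,i)}\preceq\ell\,(J+M(z)).$$
The right side is shift-invariant, so this inequality holds for *every* $k$.

For any $z\in[0,1]^m$ with integer sum $r$, there is a random $r$-subset of $[m]$ whose indicators have means $z_i$ and non-positive pairwise covariances [15]. Draw one independently for each residue modulo $L$. Lemma 3, applied to the matrices $X_{(k,i)}$, gives
$$\bar R_L\ge(1-\ell)(1-\alpha)F\ge(1-u-\alpha-2\eta/\alpha)F .$$
The first inequality is trivial if $\ell>1$. Finally, $\alpha+2\eta/\alpha\le3\zeta$. ∎

### B. Anchoring

**Lemma 5.** *Let $\Lambda\ge1$ and $\kappa=e^\Lambda$. There is a window $\rho$ with $|\rho|\le4n+2L\bar R/\Lambda$ such that, for every window $\omega\supseteq\rho$ and every $e\in\omega\setminus\rho$,*
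$$\operatorname{tr}(H(\rho)^{-1}M_e)\le\kappa-1,\qquad M_e\preceq(1-1/\kappa)H(\omega). \tag{4}$$

*Proof.* Write $\Phi=\log\det H=c+\log\det B$. Let $\rho$ maximize $\Phi(\rho)-\Lambda|\rho|$ over all windows.

For $e$ as in the statement, $\rho+e$ respects the budget. Hence $\det(I+H(\rho)^{-1}M_e)\le\kappa$, which gives the first part of (4). It follows that $M_e\preceq(\kappa-1)(H(\omega)-M_e)$, which is the second part.

To bound $|\rho|$, we estimate $\Phi(\rho)-\Phi(\rho/\kappa)$ in two ways. By (3), $c(\rho)-c(0)\le\frac LNf(\rho^\infty)\le L\bar R$. Also, $B(\rho)\preceq\kappa B(\rho/\kappa)$. Therefore,
$$\Phi(\rho)-\Phi(\rho/\kappa)\le L\bar R+2n\Lambda .$$
On the other hand, submodularity gives
$$\Phi(\rho)-\Phi(\rho/\kappa)\ge\sum_{e\in\rho}\big[\Phi(\rho)-\Phi(\rho-(1-1/\kappa)e)\big].$$

Fix $e\in\rho$, and write the eigenvalues of $H(\rho)^{-1}M_e$ as $1-\exp(-u_j)$. Optimality of $\rho$ gives $\sum_ju_j=\Phi(\rho)-\Phi(\rho-e)\ge\Lambda$. The term of $e$ in the sum equals $\sum_j\chi(u_j)$, where
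$$\chi(u)\equiv-\log\big(1/\kappa+(1-1/\kappa)\exp(-u)\big).$$
The function $\chi$ is concave and increasing, with $\chi(0)=0$, so it is subadditive. The term is thus at least
$$\chi(\Lambda)=\Lambda-\log(2-1/\kappa)\ge\Lambda/2 .$$
Comparing the two estimates proves the bound on $|\rho|$. ∎

Suppose that $v\ge\zeta$. We then fix
$$\Lambda\equiv v/\zeta,\qquad\kappa\equiv e^\Lambda,$$
and take $\rho$ from Lemma 5. It satisfies $|\rho|/(rL)\le4\zeta^2+2\zeta\le3\zeta$.

Use Lemma 2 to insert $\rho^\infty$ into a full optimal schedule on $\mathbb Z_N$, and call the result $S^0$. Its mean $\bar y$ has period $L$, and
$$\mathbb Ef(S^0)\ge(1-3\zeta)N\bar R. \tag{5}$$

### C. Exchange

**Lemma 6.** *Suppose that $\zeta\le v\le1/20$. There is a random schedule $S$ with mean $\bar y$ such that*
$$\mathbb Ef(S)\ge\mathbb Ef(S^0)-45\zeta N\bar R,\qquad p\le640\kappa^4n,$$
*where $p$ is as in Lemma 1.*

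*Proof.* We define a continuous-time Markov chain on the full schedules that contain $\rho^\infty$. For each two such schedules $S$ and $S'$, fix a matching between $S\setminus S'$ and $S'\setminus S$ that pairs measurements taken at the same time. For each $S'$ and each matched pair $(e,e')$, the chain jumps from $S$ to $S-e+e'$ at rate $\Pr(S^0=S')$.

Start the chain from $S^0$. The indicator vector of $S$ has drift $\bar y-S$, so its mean stays equal to $\bar y$. We stop the chain at time
$$t_0\equiv1/(37\kappa\Lambda).$$

*Step 1: the gap to the relaxation.* The value $u=v+10v^2$ satisfies
$$u(1-3\zeta-u)\ge v(1+10v)(1-4.5v)>v .$$
Since $\bar R_L/r\le v$, Lemma 4 forces $F/r<v+10v^2\le2v$. Define $\Gamma(S)\equiv NF-f(S)\ge0$. By (5),
$$\mathbb E\Gamma(S^0)\le13v^2rN .$$

Let $z$ be constant weights that attain $F$, and define
$$Y=J+M(z),\qquad X_e=Y^{-1/2}M_eY^{-1/2},\qquad\tau_e=\operatorname{tr}X_e .$$
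By optimality and concavity, there is $\mu\le F/r\le2v$ such that $\tau_e\ge\mu$ if $z_e>0$, and $\tau_e\le\mu$ if $z_e<1$.

For a full schedule $S$, let $Z=Y^{-1/2}(J+M(S))Y^{-1/2}$. Then
$$\Gamma(S)=-\log\det Z=\operatorname{tr}(I-Z)+\operatorname{tr}(Z-I-\log Z),$$
$$\operatorname{tr}(I-Z)=\sum_e(z_e-\mathbf 1_{e\in S})(\tau_e-\mu).$$
Every term of the last sum is non-negative. We draw two conclusions:

- The number $b$ of eigenvalues of $Z$ below $1/2$ is at most $6\Gamma(S)$, because $\log2-1/2>1/6$.
- The sum of $\tau_e$ over the elements $e\notin S$ with $\tau_e>4v$ is at most $2\Gamma(S)$, because they have $z_e=1$ and $\tau_e\le2(\tau_e-\mu)$.

Write $\sigma_e\equiv\min(\tau_e,\tau_e^2)$. The second conclusion shows that any two full schedules satisfy
$$\sum_{e\in S\triangle S'}\sigma_e\le32v^2rN+2\Gamma(S)+2\Gamma(S'). \tag{6}$$

*Step 2: the information decreases slowly.* Let $G$ be $Z^{-1}$ with its eigenvalues capped at $2$. Define
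$$a_e=\operatorname{tr}(GX_e)\le2\tau_e,\qquad b_e=\operatorname{tr}((Z^{-1}-G)X_e).$$
Since $\sum_{e\in S}X_e\preceq Z$, we have $\sum_{e\in S}b_e\le b$.

Consider a matched pair $(e,e')$. By submodularity, adding $e'$ to $S-e$ gains at least
$$\log\det(I+Z^{-1}X_{e'})\ge\log(1+a_{e'})\ge a_{e'}-4\sigma_{e'} .$$
Removing $e$ from $S$ loses $-\log\det(I-U)$, where $U=X_e^{1/2}Z^{-1}X_e^{1/2}$. Since $e\notin\rho^\infty$, (4) gives $U\preceq(1-1/\kappa)I$. The loss is therefore at most $\operatorname{tr}U+\kappa\operatorname{tr}U^2$.

The matrix $U$ is the sum of two matrices between $0$ and $I$, with traces $a_e$ and $b_e$. Hence $\operatorname{tr}U^2\le2\min(a_e,a_e^2)+2b_e$, and the loss is at most
$$a_e+8\kappa\sigma_e+3\kappa b_e .$$

Let $Z'$ be the matrix associated with $S'$. We have $\operatorname{tr}(GZ)\le\operatorname{tr}I$ and $\operatorname{tr}(GZ'-I)\ge\log\det(GZ')$. Summing over the matched pairs,
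$$\sum(a_{e'}-a_e)=\operatorname{tr}\big(G(Z'-Z)\big)\ge\log\det G-\Gamma(S').$$
Furthermore,
$$\log\det G\ge\operatorname{tr}(I-G^{-1})\ge\operatorname{tr}(I-Z)-b/2\ge-b/2 .$$
Together with (6) and $b\le6\Gamma(S)$, these bounds give
$$\sum_{(e,e')}\big[\Gamma(S-e+e')-\Gamma(S)\big]\le\kappa\big[37\Gamma(S)+17\Gamma(S')+256v^2rN\big].$$
Averaging over $S'$ and $S$ yields
$$\tfrac d{dt}\mathbb E\Gamma\le37\kappa(\mathbb E\Gamma+13v^2rN).$$
By Grönwall's inequality, the increase of $\mathbb E\Gamma$ up to time $t_0$ is at most
$$26v^2rN\big(\exp(1/\Lambda)-1\big)\le45v^2rN/\Lambda=45\zeta N\bar R .$$

*Step 3: the boundary mismatch decreases quickly.* Fix a window $\omega$ of $S$, and define
$$H=H(\omega),\qquad\Pi=\operatorname{tr}(\bar BB(\omega)^{-1})=\operatorname{tr}(\bar BH^{-1}),\qquad Q=H^{-1}\bar BH^{-1}.$$
For a matched pair in this window, now let $U=H^{-1/2}M_eH^{-1/2}$ and $U'=H^{-1/2}M_{e'}H^{-1/2}$. By (4), $U\preceq(1-1/\kappa)I$ and $U'\preceq\kappa I$.

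Put $E=U'/(4\kappa^2)-U$. Then $I+E\succeq I/\kappa$ and $E^2\preceq2U+U'/(8\kappa^3)$. Therefore,
$$(I-U+U')^{-1}\preceq(I+E)^{-1}\preceq I-E+\kappa E^2\preceq I+3\kappa U-\frac{U'}{8\kappa^2}.$$
So the jump changes $\Pi$ by at most $3\kappa\operatorname{tr}(QM_e)-\operatorname{tr}(QM_{e'})/(8\kappa^2)$.

Sum over the pairs in the window and average over $S'$. The removed matrices sum to at most $H$. The added ones sum, on average, to at least $H(\bar y)-H\succeq\bar B-H$. Also,
$$\operatorname{tr}(QH)=\Pi,\qquad\operatorname{tr}(Q\bar B)=\operatorname{tr}\big[(B(\omega)^{-1}\bar B)^2\big]\ge\Pi^2/(2n).$$
The drift of $\Pi$ is thus at most $4\kappa\Pi-\Pi^2/(16\kappa^2n)$. By Jensen's inequality, $p=\mathbb E\Pi$ satisfies
$$\frac d{dt}\frac1p\ge\frac1{16\kappa^2n}-\frac{4\kappa}p .$$
Whatever the initial value of $p$, it follows that
$$\frac1{p(t_0)}\ge\frac{1-\exp(-4\kappa t_0)}{64\kappa^3n}\ge\frac1{640\Lambda\kappa^3n}.$$
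Since $\Lambda\le\kappa$, the proof is complete. ∎

### D. The Bound in the Cyclic Model

**Proposition 2.** $\bar R_L\ge(1-68\zeta)\bar R$.

*Proof.* We distinguish three cases.

*Case $v\le\zeta$.* Lemma 4 with $u=v$ gives relative loss at most $4\zeta$.

*Case $\zeta\le v\le1/20$.* Apply Lemma 1 to the schedule of Lemma 6. We have $\log(1+320\kappa^4)\le10\Lambda$. By (5), the relative loss is at most
$$3\zeta+45\zeta+20\eta\Lambda/v=68\zeta .$$

*Case $v\ge1/20$.* Apply Lemma 1 to $S^0$. We have $B(\omega)\succeq B(\rho)$ and $\bar B\preceq T(\rho)^\top H(\bar y)T(\rho)$. By (2) and (4),
$$p\le2n+\operatorname{tr}\big(H(\rho)^{-1}(H(\bar y)-H(\rho))\big)\le2n+rL\kappa .$$
Hence $1+p/2n\le\kappa/\eta$, and the relative loss is at most
$$3\zeta+\frac{2\eta}v\Big(\Lambda+\log\frac1\eta\Big)\le5\zeta+40\eta\log\frac1\eta\le17\zeta .$$
∎

### E. Proof of Theorem 1

Passing to the quotient by the unobservable subspace preserves the law of the measurements and Assumption 1. It does not increase $n$. We therefore assume that the system is observable from all the sensors together.

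**Lemma 7.** *There is a window $\pi$ with $|\pi|\le n$ such that $\operatorname{tr}\Sigma_K(\omega^\infty)=O(K)$ for every window $\omega\supseteq\pi$.*

*Proof.* The argument is a form of the detectability criterion in [6]. Split $\mathbb R^n$ into two $A$-invariant subspaces, with $A$ nilpotent on $\mathcal X_0$ and invertible on $\mathcal X_1$. The component of $x_k$ in $\mathcal X_0$ has bounded covariance.

We choose one sensor per step. Let $\mathcal U$ be the space of initial states in $\mathcal X_1$ that are invisible to the noiseless measurements chosen so far. Initially $\mathcal U=\mathcal X_1$.

Suppose that $\mathcal U\ne0$ is invariant. By observability, $C_i\mathcal U\neq0$ for some $i$. The spaces
$$\mathcal U_j=\{x\in\mathcal U:C_iA^lx=0\text{ for }0\le l<j\}$$
decrease strictly until they reach an invariant space $\mathcal U_h$. Use sensor $i$ for the next $h$ steps. Since $A$ is invertible on $\mathcal X_1$, this replaces $\mathcal U$ by $\mathcal U_h$, and the dimension drops by at least $h$. So $\mathcal U=0$ after at most $n$ steps.

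Let $\pi$ be this sequence with its times reduced modulo $L$. It uses at most $\lceil n/L\rceil\le r$ sensors per time. If $\omega\supseteq\pi$, then $\omega^\infty$ starts the sequence anew every $L$ steps. Each run estimates the $\mathcal X_1$ component with bounded error. Hence every state is estimated with uniformly bounded error. ∎

**Lemma 8.** *The function $g$ in (1) is non-negative, non-decreasing, submodular and shift-invariant. Its maximum over windows is at least $(1-68\zeta)R^\star$. If $\omega\supseteq\pi$, then $R(\omega^\infty)=g(\omega)$.*

*Proof.* Let $I_N^\delta(S)\ge I_N(S)$ be the information obtained when an additional sensor, with information matrix $\delta I$, is always on.

The corresponding inverse error covariance and $J+M(S)$ are both at least $\delta I$. They differ only in the prior on $x_1$ and in the link from $x_N$ to $x_1$. This difference has rank at most $2n$, and its norm is independent of $N$ and $S$. Thus, for fixed $\delta$ and uniformly in $S$,
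$$I^\delta_N(S)=\log\det(J+M(S))+N\log\det W+O(1)=I_N^\delta(\emptyset)+f(S)+O(1).$$
Since $I_N^\delta(\emptyset)\ge0$, Proposition 2 gives
$$\max_\omega I^\delta_N(\omega^\infty)\ge(1-68\zeta)\max_SI_N(S)-O(1).$$

The matrix $J+M(\omega^\infty)$ is block circulant. By the discrete Fourier transform, $I_N^\delta(\omega^\infty)/N$ converges to $g_\delta(\omega)$, defined as in (1) with $J_0(\theta)+\delta I$ in place of $J_0(\theta)$. So $g_\delta$ has the four listed properties, and $\max_\omega g_\delta(\omega)\ge(1-68\zeta)R^\star$. Restricting to multiples of $L$ is harmless because $I_K$ is monotone in $K$. By monotone convergence, $g_\delta\downarrow g$ as $\delta\downarrow0$. This proves the first two claims.

Finally, if $\omega\supseteq\pi$, Lemma 7 gives
$$0\le I^\delta_N(\omega^\infty)-I_N(\omega^\infty)\le\delta\operatorname{tr}\Sigma_N(\omega^\infty)=O(\delta N).$$
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. ∎

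*Proof of Theorem 1.* Take a full window that maximizes $g$, and insert $\pi$ by Lemma 2. By Lemma 8, the expected rate of the resulting periodic schedule is at least $(1-\eta)(1-68\zeta)R^\star\ge(1-70\zeta)R^\star$. ∎

## Appendix C. Proof of Theorem 2

We use two published results.

- Given a value oracle for a non-negative, non-decreasing submodular function, and a matroid constraint, a randomized polynomial time algorithm attains $1-1/e$ times the maximum in expectation [7].
- For every $\epsilon'>0$, it is NP-hard to distinguish set systems in which $r$ sets cover all $n$ points from those in which any $r$ sets cover at most $(1-1/e+\epsilon')n$ points [8].

*Part 1.* The determinant in (1) is a Laurent polynomial in $e^{\mathrm i\theta}$ of degree at most $nL$. It is non-zero because $g\ge0$, and its rational coefficients can be computed by interpolation. Jensen's formula expresses the integral through the leading coefficient and the roots. Hence $g$ can be evaluated within $\xi/2$ in time polynomial in the input length, $L$ and $\log(1/\xi)$ [18].

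Let $D=Lm$, and add $\xi(1+|\omega|(2D-|\omega|))$ to the computed values. The resulting oracle is exactly non-negative, non-decreasing and submodular. It is within $3\xi D^2$ of $g$.

Using one sensor at all times shows that $R^\star\ge\max_i\log\det(I+WM_i)$. Unless every $M_i$ vanishes, this is at least $2^{-\mathrm{poly}}$ in the input length. So polynomially many bits make the oracle error negligible compared with $\epsilon R^\star$.

The windows form a partition matroid. By [7] and Lemmas 2 and 8, the expected rate is at least $(1-1/e)(1-\epsilon)R^\star$, up to the oracle error. This proves Part 1.

*Part 2.* Run Step 1 of Algorithm 1 with $\epsilon/2$ in place of $\epsilon$. If $R^\star\ge b$, some window $\omega\supseteq\pi$ has $g(\omega)\ge(1-\epsilon/2)b$. Conversely, every window $\omega\supseteq\pi$ has $g(\omega)\le R^\star$. Such a window is thus a certificate that can be checked in polynomial time.

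For hardness, take a set system and let $A=0$ and $P=W=I$. Sensor $i$ reads the coordinates in the $i$-th set, with noise variance $1/s$, where $s=r^{\lceil1/\epsilon'\rceil}$. The time steps are independent. Any $r$ sensors that cover $j$ points yield information between $j\log(1+s)$ and $j\log(1+rs)\le(1+\epsilon')j\log(1+s)$. For small $\epsilon'$, the claim follows from [8]. ∎

## Appendix D. Proof of Theorem 3

The instance has a slow part that rewards using many groups of sensors. It also has a fast part that penalizes using a group unless many of its sensors are used. A short period cannot satisfy both. The symbols introduced in this appendix are local to it.

### A. The Instance

Let $\gamma=2^{-44}$. Let $d$ be the least power of $4$ with $d\ge\max(2^{66},1200/(\gamma\eta))$. Since $\eta\le1$, we have $d=\Theta(1/\eta)$.

Set $p'=\lfloor2n/(3rd)\rfloor$ and $p=rp'$. If $c$ is small, the hypothesis $L\le c(n/r)^2$ gives $p'\ge1$. Then $p\ge n/(3d)$, and so
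$$rL\le\gamma pd^2/400. \tag{7}$$
Define
$$q=d/2,\quad h=\gamma d,\quad\theta=200h,\quad T=p'\theta,\quad\tau=\gamma^{-3/4}d^{-1/2}\le1,\quad\lambda=1/(p'qd^2).$$

Because $d$ is a power of $4$, $\mathbb R^d$ has $q$ mutually unbiased bases [16]. These are orthonormal bases $(u_{j,i})_{i\in[d]}$, $j\in[q]$, such that vectors from different bases have inner product $\pm d^{-1/2}$.

The state consists of the following independent components:

- for each $a\in[p]$, a stationary *fast process* $\phi^a_k\in\mathbb R^d$ with $\operatorname{Cov}(\phi^a_k,\phi^a_l)=e^{-|k-l|/T}I$;
- for each *group* $(a,j)\in[p]\times[q]$, a scalar random walk $\psi_k^{a,j}$ with increments of unit variance.

Their total dimension is $3pd/2\le n$, and we pad with unobserved coordinates. Sensor $(a,j,i)$ belongs to group $(a,j)$. It returns $\sqrt\tau\,u_{j,i}^\top\phi_k^a$ and $\sqrt\lambda\,\psi_k^{a,j}$, each with independent noise of unit variance.

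The information is the sum of a slow part and a fast part. The fast part of a set $X$ of measurements is
$$|X|\log(1+\tau)-\Delta(X),\qquad\Delta(X)\equiv-\log\det(I+O_X),$$
where $I+O_X$ is the correlation matrix of their first outputs. We call $\Delta$ the *penalty*.

By the inequalities of Hadamard and Fischer, the penalty is non-negative and superadditive over disjoint sets. Since $\operatorname{tr}O_X=0$, scalar bounds on $x-\log(1+x)$ give
$$\Delta(X)\ge\tfrac14\|O_X\|_F^2\ \text{ if }\|O_X\|\le1,\qquad\Delta(X)\le\|O_X\|_F^2\ \text{ if }\|O_X\|\le\tfrac12. \tag{8}$$

### B. A Good Schedule with a Long Period

Split the fast processes into $p'$ teams of size $r$, and let the teams take turns. Each process cycles through the $q$ bases. It reads the $d$ vectors of a basis in order, on $d$ consecutive turns, which we call a *burst*.

*Slow part.* Two consecutive bursts of a group are separated by at least $p'(q-1)d$ steps. The increment of the walk during this gap is independent of all earlier measurements. So each burst after the first yields at least
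$$\log\big(1+\lambda d\cdot p'(q-1)d\big)\ge\log\tfrac32>0.4 .$$
There are $r/d$ bursts per step, so the slow rate is at least $0.4r/d$.

*Fast part.* Measurements in the same burst are uncorrelated. Two measurements of one process in different bursts, $j$ turns apart, have correlation at most $\tau d^{-1/2}e^{-j/(2\theta)}$ in absolute value. This also holds when they use the same sensor, because then $j\ge qd$ and $e^{-j/(2\theta)}\le e^{-d/4}\le d^{-1/2}$.

Row sums give $\|O\|\le4\theta\tau d^{-1/2}=800\gamma^{1/4}<1/2$. At most a fraction $j/d$ of the pairs at distance $j$ lie in different bursts. By (8), the penalty per measurement is at most
$$\frac{2\tau^2}{d^2}\sum_{j\ge1}je^{-j/\theta}\le\frac{2\tau^2\theta^2}{d^2}=\frac{8\cdot10^4\gamma^{1/2}}d<\frac{0.1}d .$$
Consequently,
$$R^\star\ge r\log(1+\tau)+0.3r/d. \tag{9}$$

### C. Schedules with a Short Period

Let $S$ be a full schedule of period at most $L$. Call a group *rich* if $S$ uses more than $h/2$ of its sensors, and *poor* otherwise. By (7), at most $2rL/h\le pq/100$ groups are rich. Let $x_G$ be the fraction of the measurements that go to group $G$, and let $\mu$ be the total fraction that go to poor groups.

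*Slow part.* Fix a group. Let $P_k^-$ and $P_k^+$ be the filter variances of its walk before and after its $N_k$ measurements at time $k$. Then $1/P_k^+-1/P_k^-=\lambda N_k$. Since $\log(a/b)\le(a-b)/\sqrt{ab}$ for $a\ge b>0$, the information about this walk is
$$\sum_{k\le K}\log\frac{P_k^-}{P_k^+}\le\sum_{k\le K}\sqrt{(P_k^--P_k^+)\lambda N_k}\le\Big((K+O(1))\,\lambda\sum_{k\le K}N_k\Big)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and $P_{k+1}^-=P_k^++1$. Summing over the groups, the slow rate is at most
$$\frac rd\sum_G\sqrt{\frac{x_G}{pq}}\le\frac rd\min\big(1,\ 0.1+\sqrt\mu\big). \tag{10}$$

*Fast part.* Suppose that $\mu\ge1/100$. In each block of $T$ steps, partition the measurements of poor groups as follows.

First, form pairs of measurements by the same sensor, until all remaining sensors are distinct. Each pair has correlation at least $\tau/(2e)$, so its penalty is at least $\tau^2/(4e^2)$.

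Next, split the remaining measurements of each fast process into sets of size $h$. Fewer than $ph=rT/200$ measurements are left over. In each such set $X$, at most $h/2$ measurements share a basis, because the groups are poor. Hence at least $h^2/2$ entries of $O_X$ have absolute value at least $\tau/(2e\sqrt d)$. Also, $\|O_X\|\le h\tau/\sqrt d\le1$. By (8), $\Delta(X)\ge h\gamma\tau^2/240$.

Thus, in the long run, a fraction at least $1/200$ of all measurements pay at least $\gamma\tau^2/240$ each. The penalty rate is at least $r\gamma^{-1/2}/(48000d)\ge r/d$. By (10), this cancels the whole slow rate.

If instead $\mu<1/100$, then (10) bounds the slow rate by $0.2r/d$. In both cases,
$$R(S)\le r\log(1+\tau)+0.2r/d .$$
By (9), the relative loss is at least $0.1/(d\tau+0.3)=\Omega(d^{-1/2})=\Omega(\sqrt\eta)$. ∎

## Appendix E. Proof of Proposition 1

We use two matrices that have a vanishing product but no short one, as in the study of matrix mortality [17]. Let $D_1$ be $2L$ times the rotation of the plane by the angle $\pi/(2L)$. Let $D_2$ be $2L$ times the orthogonal projection on the first axis. Then $D_2D_1^LD_2=0$.

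Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^2$. The state is $x_k=(\xi_k,\ \xi_{k-1}+\text{noise})$, where the noise has covariance $\nu I$. That is,
$$A=\begin{pmatrix}0&0\\I&0\end{pmatrix},\qquad W=\operatorname{diag}(I,\nu I).$$
Take $C_i=(I,\,-D_i)$ and $V_i=\nu I$. If sensor $i_k$ is used at time $k$, it returns $\xi_k-D_{i_k}\xi_{k-1}$ plus independent noise of variance $O(\nu)$.

*Period $L+1$.* In each period, use sensor $2$ once and sensor $1$ at the other $L$ times. Every product of $2L+2$ consecutive matrices $D_{i_k}$ vanishes. Hence $\xi_k$ is a linear combination, with bounded coefficients, of the last $2L+2$ noiseless measurements. The long-run filtering error is therefore $O(\nu)$, which is at most $\epsilon$ for small $\nu$.

*Period at most $L$.* We may assume that the schedule is full. Set $u_0=(1,0)^\top$ and $u_k=D_{i_k}u_{k-1}$. Whenever $D_2$ is applied, the vector has been rotated at most $L-1$ times from the first axis. Since $2L\sin(\pi/2L)\ge2$, we have $|u_k|\ge2|u_{k-1}|$ at every step.

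The variable $\sum_{l=0}^ku_l^\top\xi_l$ is uncorrelated with all measurements up to time $k$. The projection of $\xi_k$ on this variable therefore remains in the estimation error. So the mean square error at time $k$ is at least
$$\frac{|u_k|^2}{\sum_{l=0}^k|u_l|^2}\ge\frac34 .$$
∎

## References

[1] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Near-optimal sensor scheduling for batch state estimation: Complexity, algorithms, and limits," arXiv:1608.07533, 2016.

[2] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, "On the optimal solutions of the infinite-horizon linear sensor scheduling problem," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[3] Y. Mo, E. Garone, and B. Sinopoli, "On infinite-horizon sensor scheduling," *Systems Control Lett.*, vol. 67, 2014.

[4] S. Liu, M. Fardad, E. Masazade, and P. K. Varshney, "Optimal periodic sensor scheduling in networks of dynamical systems," *IEEE Trans. Signal Process.*, vol. 62, 2014.

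[5] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[6] A. B. Asghar, S. T. Jawaid, and S. L. Smith, "A complete greedy algorithm for infinite-horizon sensor scheduling," *Automatica*, vol. 81, 2017.

[7] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[10] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[11] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Process.*, vol. 57, 2009.

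[12] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, vol. 42, 2006.

[13] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *Proc. COLT*, 2019.

[14] L. C. Lau and H. Zhou, "A local search framework for experimental design," *SIAM J. Comput.*, vol. 51, 2022.

[15] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. FOCS*, 2001.

[16] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "Z₄-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.

[17] V. D. Blondel and J. N. Tsitsiklis, "When is a pair of matrices mortal?" *Inform. Process. Lett.*, vol. 63, 1997.

[18] V. Y. Pan, "Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding," *J. Symbolic Comput.*, vol. 33, 2002.
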